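# Signed Queues: The Longest Horizon for Low-Bias Offline Evaluation in Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Queue replay evaluates an arbitrary context-free stochastic bandit algorithm on logged data. Given $n$ iid rewards per arm, it is unbiased for $n$ steps. After that, its guarantee is conditional on no queue having run out. We determine how much further any estimator can go when rewards come from a known set of $k$ values that includes 0 and 1. First, we present Signed Queue Replay, which refills empty queues with synthetic rewards carrying signed weights. Its bias is $\exp(-\Omega(n^2/T))$ for horizons $T$ up to a constant times $n^2/k$, regardless of the number of arms. Second, we prove matching lower bounds for worst-case algorithms on three or more arms: the longest horizon with small bias is $\Theta(n+n^2/k)$. Third, we show that small bias at horizons beyond a constant times $n$ forces variance $\exp(\Omega(kT/n))$. For a fixed number of arms, our estimator matches the order of this exponent. Last, if rewards are unrestricted, every estimator can have bias arbitrarily close to $1/2$ at step $n+2$.

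## Introduction

Before deploying a bandit algorithm, we would like to know how it will perform. Logged data can tell us this without a live experiment, but the deployment is often much longer than the log. Unbiasedness is a natural requirement here, since bias is the part of the error that survives averaging over independent datasets.

Mandel et al. (2015) proposed a simple evaluator for this purpose. It stores the logged rewards in one queue per arm and answers each of the algorithm's pulls from the matching queue. They observe that on a finite log it is not unbiased in the traditional sense. Their Theorem 3 instead proves unbiasedness conditioned on an estimate being issued. With $n$ rewards per arm, the conditioning is harmless for the first $n$ steps. A good algorithm concentrates on one arm, however, so it may empty a queue soon afterwards.

This leaves three questions. First, can a different estimator have small unconditional bias at much longer horizons? Second, does the answer depend on the number of arms, or on the kind of reward? Clicks are binary and test scores take a few values, while other rewards are continuous. Third, what does a longer horizon cost in variance?

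In this paper we answer these questions. For rewards with $k$ possible values and at least three arms, the longest horizon at which every algorithm can be evaluated with small bias is $\Theta(n+n^2/k)$, with constants independent of the number of arms. Thus for binary rewards the reach of the queue method can be squared, up to a constant, and no more. For unrestricted rewards it cannot be extended by even two steps. The gain requires variance exponential in $kT/n$, so our estimator is a proof of what is possible rather than a practical tool. We report no experiments and have not optimized constants.

## Background

There are $N$ arms. Rewards lie in a known set $\mathcal R\subset[0,1]$ of size $k\ge2$ that contains 0 and 1. An *environment* $p=(p_1,\dots,p_N)$ gives each arm a distribution on $\mathcal R$. A possibly randomized algorithm BASE interacts with the environment for $T$ steps.

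A *score* $f$ maps the resulting history to $[0,1]$, and we want to estimate $V(p)=\mathbb E_p[f]$. Unless stated otherwise, the score is the reward at step $T$, as in Equation (1) of Mandel et al. (2015).

The *log* holds $n$ iid rewards from each arm. An *estimator* $Z$ is a possibly randomized real function of the log with finite mean. Its *bias* is
$$\sup_p|\mathbb E_p[Z]-V(p)|.$$
For $T\le n$, queue replay has bias zero.

Our lower bounds allow $Z$ to depend on the code of BASE. They also cover every logging policy that pulls each arm at most $n$ times, because such a log can be simulated from ours.

We write $\|\cdot\|$ for the $\ell_1$ norm of a signed measure. The letter $C$ denotes a sufficiently large absolute constant.

## Signed Queue Replay

When a queue is empty, we could refill it by sampling from a model fitted to the log. However, an algorithm that sees many more than $n$ rewards can react to the error in that model. Our remedy is to attach a weight, possibly negative, to each refill so that these errors cancel in expectation.

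**Lemma 1.** *Let $R\ge k$, $t\ge1$ and $n'\ge1$ be integers with $4000Rt\le n'^2$. There is a procedure* REFILL *that takes $n'$ iid draws from an unknown distribution $p$ on $\mathcal R$ and returns a weight $W$ and a sequence $Y\in\mathcal R^t$ with the following property. If $G(y)=\mathbb E[W\mathbf 1\{Y=y\}]$, then*
$$\|G-p^{\otimes t}\|\le e^{-R}\qquad\text{and}\qquad |W|\le \exp(4000Rt/n').$$

The proof is in the appendix. The idea is to draw a model from a Dirichlet posterior, using a Poisson number of logged rewards. After a suitable damping, the law of $t$ draws from this model is a power series in a noise parameter. Its constant term is $p^{\otimes t}$, and its other coefficients are nonnegative, which lets us bound them. A signed combination of noise levels then isolates the constant term.

Using one refill per arm would give an error bound that grows with the number of arms. Signed Queue Replay (Algorithm 1) instead uses refills of doubling length, each built from its own reserve of logged data. Few arms can reach a long refill, and short refills can be made very accurate from little data.

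**Algorithm 1** Signed Queue Replay

```
 1: Input: BASE, horizon T, score f, accuracy r, the log
 2: Let n_0 = floor(n/2) and let J be the least integer with 2^J n_0 >= T
 3: for each arm i do
 4:     Put the first n_0 logged rewards of arm i in queue Q[i]
 5:     From the rest, form disjoint reserves D[i,j], j = 1..J,
          of sizes n_j = floor(n/(4 j^2))
 6:     level[i] = J
 7: weight = 1
 8: for step = 1 to T do
 9:     Get the next arm I from BASE
10:     if Q[I] is empty then
11:         j = level[I]; level[I] = j - 1
12:         (W,Y) = REFILL on D[I,j] with t = 2^(J-j) n_0 and R = r + 2j
13:         Append Y to Q[I]; weight = weight * W
14:     Remove a reward from Q[I] and give it to BASE
15: return Z = weight * f(history)
```

**Theorem 1.** *Let $T>n$, and let $r$ be an integer with $k\le r\le n^2/(CT)$. For every $N$, every* BASE*, every score and every environment, Algorithm 1 satisfies*
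$$|\mathbb E_p[Z]-V(p)|\le e^{-r}\qquad\text{and}\qquad |Z|\le\exp\!\big(Cr\,(T/n)\log^4(2N)\big).$$

The proof is in the appendix. It shows that the errors of the refills add up along a run, however adaptively BASE chooses arms. At most $2^j$ arms reach level $j$, so the total error does not depend on $N$. Like ordinary queue replay, the estimator runs BASE once, as a black box, and uses no logging probabilities.

## Limits of Unbiased Bandit Evaluation

We now show that Theorem 1 is optimal in both its rate and its range. The next three theorems use three arms, and extend to more by adding arms that always pay 0.

**Theorem 2.** *Let $N\ge3$.*

*(a) If $T\ge Cn$, there is a* BASE *for which every estimator has bias at least $\frac12\exp(-Cn^2/T)$.*

*(b) If $T\ge C(n+n^2/k)$, there is a* BASE *for which every estimator has bias at least $1/4$.*

The proofs for this section are in the appendix. Both parts construct two distributions over environments that produce identically distributed logs, but which BASE can tell apart. For part (b), we show that BASE can identify more environments than there are monomials of degree at most $n$. Some linear combination of these environments is therefore invisible in the log.

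**Corollary 1.** *For $N\ge3$, the longest horizon at which every algorithm has an estimator with bias at most $1/5$ is $\Theta(n+n^2/k)$. For $Cn\le T\le n^2/(Ck)$, the smallest bias achievable for every algorithm is $\exp(-\Theta(n^2/T))$. All constants are absolute.*

This follows from Theorem 2, together with queue replay for $T\le n$ and Theorem 1 with $r=\lfloor n^2/(CT)\rfloor$. Notice that $k$ does not affect the order of the exponent. It determines the horizon at which that rate stops holding.

**Variance** The large weights in Algorithm 1 are unavoidable.

**Theorem 3.** *Let $N\ge3$ and $T\ge Cn$. There is a* BASE *for which every estimator with bias at most $1/5$ has variance at least $\exp(kT/(Cn))$ in some environment.*

For fixed $N$ and $T\le n^2/(Ck)$, Theorem 1 with $r=k$ gives variance $\exp(O(kT/n))$, so the exponent has the right order. Theorem 3 also rules out all estimators with values in $[0,1]$, including those that average the score over runs in a bootstrapped or fitted simulator. Within that class, the horizon of queue replay is optimal up to a constant factor.

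**Unrestricted rewards** When $k$ may be arbitrarily large, even the constant factor disappears.

**Theorem 4.** *For every $n\ge1$ and $\gamma\in(0,1/2)$, there are a finite reward set and a three-armed* BASE *such that every estimator of the reward at step $n+2$ has bias at least $1/2-\gamma$.*

**Good algorithms** The algorithms in Theorems 2–4 are designed to be hard to evaluate. The quadratic barrier also applies to good algorithms, if bias is measured against their regret.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Suppose* BASE *has expected regret at most $B$ over $T$ steps in every two-armed Bernoulli environment. Then every estimator of its average reward has bias at least $c/n-B/T$.*

In particular, suppose $B=g\sqrt T$, as holds for MOSS with a constant $g$ (Audibert and Bubeck 2009). Once $T\ge(2gn/c)^2$, the bias is at least $B/T$, the algorithm's entire per-step regret bound.

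## Related Work

**Evaluating bandits offline** The queue technique comes from Joulani, György, and Szepesvári (2013). Mandel et al. (2015) applied it to evaluation and later extended it to reinforcement learning (Mandel et al. 2016). The rejection samplers of Li et al. (2011) and Dudík et al. (2012) also serve only logged rewards, so their runs are no longer than the log. Nicol, Mary, and Preux (2014) lengthen the log by bootstrapping, and Praharaj et al. (2026) use simulation for inference on average reward. We know of no earlier guarantee of small worst-case bias for arbitrary adaptive algorithms at horizons far beyond the length of the log.

**A single coin** The closest result is due to Bogdanov et al. (2019). They show that symmetric distributions on long bit strings that agree on every $n$ bits are within $O(T^{3/2})e^{-\Omega(n^2/T)}$ on every $T$ bits, and that this is essentially tight. By duality, this gives the rate in Corollary 1 for one Bernoulli arm, up to factors polynomial in $T$. The exponent for one coin is therefore theirs, and Theorem 2(a) is a version of their tightness result without the polynomial factor.

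We remove that factor from the upper bound as well, allow adaptive choices among any number of arms, and find the dependence of the horizon and the variance on $k$. Tian, Kong, and Valiant (2017) and Vinayak et al. (2019) obtain a related quadratic gain for learning a population of coin biases.

**Extending a sample** Sample amplification, which uses no weights, turns $n$ draws on $k$ values into $n+\Theta(n/\sqrt k)$ (Axelrod et al. 2020; 2022). Signed extrapolation is used for unseen species (Good and Toulmin 1956; Orlitsky, Suresh, and Wu 2016), population recovery (Moitra and Saks 2013), and quantum error mitigation (Temme, Bravyi, and Gambetta 2017).

**Techniques** Lemma 2 uses the orthogonality of monomials under a complex Gaussian (Bargmann 1961). The identity in its proof is a form of the classical bilinear generating function for Charlier polynomials. Lemma 3 combines prescribed zeros with a Chebyshev factor, an idea from Kahn, Linial, and Samorodnitsky (1996). Lower bounds by moment matching are standard (Lepski, Nemirovski, and Spokoiny 1999; Cai and Low 2011). Theorems 4 and 5 are short applications of Shamir (1979) and Bernstein (1914), respectively.

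## Conclusion

We determined how far the unbiasedness of queue replay can be extended. For $k$-valued rewards and at least three arms, small bias is achievable for every algorithm up to horizon $\Theta(n+n^2/k)$, at a necessary exponential cost in variance. For unrestricted rewards, the original method is within one step of optimal. Future work includes deciding whether the factor $\log^4(2N)$ in our bound on the weights can be removed, and finding natural classes of algorithms for which signed refills have moderate variance.

## References

Audibert, J.-Y., and Bubeck, S. 2009. Minimax policies for adversarial and stochastic bandits. In *COLT*.

Axelrod, B.; Garg, S.; Sharan, V.; and Valiant, G. 2020. Sample amplification: Increasing dataset size even when learning is impossible. In *ICML*.

Axelrod, B.; Garg, S.; Han, Y.; Sharan, V.; and Valiant, G. 2022. On the statistical complexity of sample amplification. arXiv:2201.04315.

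Bargmann, V. 1961. On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.* 14.

Bernstein, S. 1914. Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Mathematica* 37.

Bogdanov, A.; Mande, N. S.; Thaler, J.; and Williamson, C. 2019. Approximate degree, secret sharing, and concentration phenomena. arXiv:1906.00326.

Cai, T. T., and Low, M. G. 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Dudík, M.; Erhan, D.; Langford, J.; and Li, L. 2012. Sample-efficient nonstationary policy evaluation for contextual bandits. In *UAI*.

Good, I. J., and Toulmin, G. H. 1956. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43.

Joulani, P.; György, A.; and Szepesvári, C. 2013. Online learning under delayed feedback. In *ICML*.

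Kahn, J.; Linial, N.; and Samorodnitsky, A. 1996. Inclusion-exclusion: Exact and approximate. *Combinatorica* 16.

Lepski, O.; Nemirovski, A.; and Spokoiny, V. 1999. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Li, L.; Chu, W.; Langford, J.; and Wang, X. 2011. Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. In *WSDM*.

Mandel, T.; Liu, Y.-E.; Brunskill, E.; and Popović, Z. 2015. The queue method: Handling delay, heuristics, prior data, and evaluation in bandits. In *AAAI*.

Mandel, T.; Liu, Y.-E.; Brunskill, E.; and Popović, Z. 2016. Offline evaluation of online reinforcement learning algorithms. In *AAAI*.

Moitra, A., and Saks, M. 2013. A polynomial time algorithm for lossy population recovery. In *FOCS*.

Nicol, O.; Mary, J.; and Preux, P. 2014. Improving offline evaluation of contextual bandit algorithms via bootstrapping techniques. In *ICML*.

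Orlitsky, A.; Suresh, A. T.; and Wu, Y. 2016. Optimal prediction of the number of unseen species. *PNAS* 113.

Praharaj, S.; Chang, C.-Y.; Khamaru, K.; and Zhang, K. W. 2026. Bandit simulation for average reward inference. arXiv:2606.00913.

Shamir, A. 1979. How to share a secret. *Communications of the ACM* 22.

Temme, K.; Bravyi, S.; and Gambetta, J. M. 2017. Error mitigation for short-depth quantum circuits. *Physical Review Letters* 119.

Tian, K.; Kong, W.; and Valiant, G. 2017. Learning populations of parameters. In *NIPS*.

Vinayak, R. K.; Kong, W.; Valiant, G.; and Kakade, S. M. 2019. Maximum likelihood estimation for learning populations of parameters. In *ICML*.

## Appendix

### Proof of Lemma 1

Fix $t$. For $q\in(0,1)$ put $z=q/((1-q)t)$. Suppose for now that draws from $p$ are unlimited, and define NOISY$(q)$ as follows.

1. Draw $K\sim\mathrm{Poisson}(1/z)$ and read $K$ rewards. Let $S_x$ count those equal to $x$.
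2. Independently for each $x\in\mathcal R$, draw $\Gamma_x\sim z\cdot\mathrm{Gamma}(1+S_x,1)$. Let $\Lambda=\sum_x\Gamma_x$.
3. Let $Y$ consist of $t$ iid draws from $\Gamma/\Lambda$, and let $U=(\Lambda e^{1-\Lambda})^t$.

Write $F_q(y)=\mathbb E[U\mathbf 1\{Y=y\}]$. Since $0\le U\le1$, we have $\|F_q\|\le1$.

**Lemma 2.** *There are nonnegative measures $H_0,H_1,\dots$ on $\mathcal R^t$, not depending on $q$, such that $H_0=p^{\otimes t}$ and*
$$F_q=(1-q)^k\sum_{m\ge0}q^mH_m\qquad\text{for all }q\in(0,1).$$

*Proof.* The counts $S_x$ are independent Poisson variables with means $p(x)/z$, so the $\Gamma_x$ are independent. If $x$ occurs $a_x$ times in $y$, then
$$F_q(y)=e^t\prod_x\mathbb E\big[\Gamma_x^{a_x}e^{-t\Gamma_x}\big].\tag{1}$$

Let $\xi$ be a complex Gaussian with density $(\pi z)^{-1}e^{-|\xi|^2/z}$. Then $\Gamma_x$ has the law of $|\sqrt{p(x)}+\xi|^2$, since both have Laplace transform
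$$\lambda\mapsto(1+\lambda z)^{-1}\exp\big(-\lambda p(x)/(1+\lambda z)\big).$$

Consider the entire function
$$g(\xi)=\big(\sqrt{p(x)}+\xi\big)^{a_x}e^{-t\sqrt{p(x)}\,\xi}=\sum_m g_m\xi^m,$$
which does not depend on $q$. Expanding the square in the exponent and using $t+1/z=t/q$ gives
$$\mathbb E\big[\Gamma_x^{a_x}e^{-t\Gamma_x}\big]=\frac{e^{-tp(x)}}{\pi z}\int_{\mathbb C}|g(\xi)|^2e^{-t|\xi|^2/q}\,d\xi=(1-q)\,e^{-tp(x)}\sum_m\frac{m!\,|g_m|^2}{t^m}\,q^m.$$
The last step integrates in polar coordinates and uses $q/(tz)=1-q$.

This series has nonnegative coefficients and constant term $p(x)^{a_x}$. Multiplying the $k$ series in (1) proves the lemma. ∎

**Lemma 3.** *Let $v\ge4$ and $d\ge5$ be integers, and put $\eta=20/(vd^2)$ and $\rho=e^{-\eta}$. There is a polynomial $P(x)=\sum_{l=v}^{2vd}c_lx^l$ such that:*

- *$P(1)=1$, and $P(\rho^m)=0$ for $1\le m\le v$;*
- *$|P(\rho^m)|\le(ev/(50m))^v$ for $m>v$;*
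- *$\sum_l|c_l|\le9^{vd}$.*

*Proof.* Let $\mathcal T_d$ be the Chebyshev polynomial of degree $d$, and set
$$Q(x)=\frac{1-\mathcal T_d(x)}{d^2(1-x)},\qquad P(x)=x^v\,Q(x)^{2v}\prod_{i=1}^v\frac{x-\rho^i}{1-\rho^i}.$$
Then $Q$ is a polynomial of degree $d-1$, with $Q(1)=1$ and $|Q(x)|\le2/(d^2(1-x))$ on $[0,1)$. This gives the range of degrees and the first property.

Since $v\eta\le1$, we have $1-\rho^i\ge i\eta/2$ for $i\le v$. Hence
$$\prod_{i=1}^v(1-\rho^i)\ge v!\,(\eta/2)^v\ge\big(10/(ed^2)\big)^v.$$
For $x=\rho^m$ with $m>v$, we have $|x-\rho^i|\le1-x$ and $x/(1-x)\le1/(\eta m)$. Therefore
$$|P(x)|\le\Big(\frac{4e}{10d^2}\cdot\frac{x}{1-x}\Big)^v\le\Big(\frac{ev}{50m}\Big)^v.$$

By the Chebyshev recurrence, the absolute coefficients of $\mathcal T_d$ sum to at most $3^{d-1}$. Each of the $d$ coefficients of $d^2Q$ is a partial sum of coefficients of $1-\mathcal T_d$. So the absolute coefficients of $Q$ sum to at most $3^d/d$. Such sums are submultiplicative, and thus
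$$\sum_l|c_l|\le(3^d/d)^{2v}\,2^v\,(ed^2/10)^v\le9^{vd}.\qquad∎$$

**The procedure.** If $t\le n'$, REFILL returns $t$ of its input rewards with $W=1$, which satisfies Lemma 1. Otherwise, apply Lemma 3 with $v=2R$ and $d=\lceil600t/n'\rceil\le601t/n'$. Put
$$b_l=c_l(1-\rho^l)^{-k},\qquad w=\sum_l|b_l|.$$
REFILL picks $l$ with probability $|b_l|/w$ and runs NOISY$(\rho^l)$. It returns $Y$ and $W=w\,\mathrm{sign}(b_l)\,U$. If $K>n'$, it instead returns $W=0$ and an arbitrary $Y$.

**Size of the weight.** For $l\ge v$ we have $1-\rho^l\ge10/d^2$. As $k\le v/2$, this gives $(1-\rho^l)^{-k}\le d^v\le2^{vd}$. Hence
$$|W|\le w\le18^{vd}\le e^{3vd}\le\exp(3606Rt/n').$$

**Error without the cutoff on $K$.** Lemma 2 and $\|F_q\|\le1$ imply $\|H_m\|\le q^{-m}(1-q)^{-R}$ for every $q$. Taking $q=m/(m+R)$, we get for $m>v$
$$\|H_m\|\le e^R(1+m/R)^R\le(3em/v)^{v/2}.$$
Lemma 2 also gives $\sum_lb_lF_{\rho^l}=\sum_mP(\rho^m)H_m$. By Lemma 3,
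$$\Big\|\sum_lb_lF_{\rho^l}-p^{\otimes t}\Big\|\le\Big(\frac{e\sqrt{3e}}{50}\Big)^v\sum_{m>v}\Big(\frac vm\Big)^{v/2}\le v\,(0.16)^v\le e^{-2R}.$$
Here we used $v\ge4$, $\sum_{m>v}(v/m)^2\le v$ and $v\le2^v$.

**Error from the cutoff.** Since $\eta l\le40/d\le1$, the mean of $K$ is
$$t(e^{\eta l}-1)\le80t/d\le n'/e^2.$$
The Poisson Chernoff bound gives $\Pr(K>n')\le e^{-n'}$. The cutoff therefore changes $G$ by at most $we^{-n'}$ in norm. This is at most $e^{-2R}$, because $n'\ge4000Rt/n'$ and $t>n'$. The total error is at most $2e^{-2R}\le e^{-R}$. ∎

### Proof of Theorem 1

**Parameters.** Write $t_j=2^{J-j}n_0$ and $R_j=r+2j$. The reserves fit in the log, since $\sum_jn_j\le n\pi^2/24<n/2$. Each arm can be served $n_0+\sum_jt_j=2^Jn_0\ge T$ rewards, so the algorithm never runs out of levels.

The assumption $n<T\le n^2/(Cr)$ gives $n\ge C$ and $2^J<6T/n\le n$. For large $C$, it follows that $n_j\ge n/(8j^2)$ for all $j\le J$. Also $t_j<2^{1-j}T$ and $R_j\le2jr$. Hence
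$$\frac{R_jt_j}{n_j}\le32j^32^{-j}\,\frac{rT}{n},\qquad\frac{R_jt_j}{n_j^2}\le256j^52^{-j}\,\frac{rT}{n^2}.\tag{2}$$
The second quantity is at most $1/4000$ for large $C$, so Lemma 1 applies to every refill.

An arm reaches level $j$ only after being served $t_j$ rewards. So every run has at most $\min(N,T/t_j)\le\min(N,2^j)$ refills at level $j$.

**Size.** By Lemma 1 and (2),
$$\log|Z|\le4000\cdot32\,\frac{rT}{n}\sum_{j\ge1}j^3\min(N2^{-j},1)=O\Big(\frac{rT}{n}\log^4(2N)\Big).$$

**Bias.** Fix the random seed of BASE. It suffices to prove the bound for each seed. Call each initial queue and each refill a *segment*, and give initial queues weight 1. Generate all segments in advance. They are independent, since they use disjoint data and fresh randomness.

For a segment $\sigma$ of arm $i$, let $G_\sigma(y)=\mathbb E[W_\sigma\mathbf 1\{Y_\sigma=y\}]$. Let $P_\sigma$ be the law of the same number of iid draws from $p_i$, and let $E_\sigma=|G_\sigma-P_\sigma|$. Then $E_\sigma=0$ for initial queues, and $\|E_\sigma\|\le e^{-R_j}$ at level $j$.

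The run is a finite decision tree. Each node opens a new segment and branches on its contents, and each leaf $\lambda$ determines the score. By independence,
$$\mathbb E[Z]=\sum_\lambda f(\lambda)\prod_{\sigma\in\lambda}G_\sigma(y_\sigma).$$
Replacing each $G_\sigma$ by $P_\sigma$ gives $V$, because BASE then receives iid rewards from each arm. Expanding the products and using $0\le f\le1$,
$$|\mathbb E[Z]-V|\le\sum_\lambda\prod_{\sigma\in\lambda}(P_\sigma+E_\sigma)(y_\sigma)-1.$$

Each $(P_\sigma+E_\sigma)/(1+\|E_\sigma\|)$ is a probability distribution, so products of these distributions sum to 1 over the leaves. The right side is therefore at most
$$\max_\lambda\prod_{\sigma\in\lambda}(1+\|E_\sigma\|)-1\le\exp\Big(\sum_{j\ge1}2^je^{-r-2j}\Big)-1\le\exp(0.4e^{-r})-1\le e^{-r}.\qquad∎$$

### Proofs of Theorems 2 and 3

Arm 2 always pays 1 and arm 3 always pays 0. For $1\le s\le k/2$, label $2s$ reward values by pairs $(x,b)\in\{1,\dots,s\}\times\{\pm1\}$. For $\theta\in[-1,1]^s$, give arm 1 the distribution
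$$p_\theta(x,b)=\frac{1+b\theta_x}{2s}.$$
BASE will pull arm 1 for $t=T-1$ steps and then pull arm 2 or arm 3. Thus $V(\theta)$ is the probability that it pulls arm 2.

For $1\le M\le n$, put $a=\frac18\sqrt{M/n}$. Call two finitely supported distributions $\mu,\mu'$ on $[-a,a]^s$ *$M$-matched* if they give the same mean to every polynomial of total degree at most $M$.

**Lemma 4.** *If $\mu,\mu'$ are $M$-matched and $Z$ has bias $\beta$, then*
$$|\mathbb E_\mu V-\mathbb E_{\mu'}V|\le2\beta+e^{-M}\sqrt{\mathrm{Var}_{\theta=0}(Z)}.$$
*If $M=n$, the last term can be omitted.*

*Proof.* The likelihood ratio of the log with respect to $\theta=0$ is
$$\prod_{l=1}^n(1+b_l\theta_{x_l})=\sum_{j=0}^nL_j(\theta),$$
where $L_j$ is the $j$th elementary symmetric polynomial in the variables $b_l\theta_{x_l}$. Thus $\mathbb E_\theta[Z]=\sum_j\mathbb E_0[ZL_j(\theta)]$. The $j$th term is a homogeneous polynomial of degree $j$ in $\theta$. The terms with $j\le M$ therefore have the same mean under $\mu$ and $\mu'$. If $M=n$, these are all the terms.

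Under $\theta=0$, the variables $b_l\theta_{x_l}$ are independent, centered and bounded by $a$. So for $j>M$, we have $\mathbb E_0[L_j]=0$ and
$$\mathbb E_0[L_j^2]\le\binom nja^{2j}\le(ena^2/j)^j\le(e/64)^j.$$
By Cauchy–Schwarz, the means of $Z$ under $\mu$ and $\mu'$ differ by at most
$$2\sqrt{\mathrm{Var}_0(Z)}\sum_{j>M}(\sqrt e/8)^j\le e^{-M}\sqrt{\mathrm{Var}_0(Z)}.$$
Each of these means is within $\beta$ of the corresponding mean of $V$. ∎

**Proof of Theorem 2(a).** Take $s=1$ and $M=n$, so $a=1/8$. Choose $\alpha\in(0,\pi/4]$ with $\sin2\alpha=16\pi n/t$, which is possible since $T\ge Cn$. BASE pulls arm 2 with probability $\frac12\big(1+\cos(\alpha\sum_{l\le t}b_l)\big)$.

Since $\mathbb E_\theta[e^{\mathrm i\alpha b}]=\cos\alpha+\mathrm i\theta\sin\alpha$, we have
$$V(\theta)=\tfrac12+\tfrac12A(\theta)\cos(t\varphi(\theta)),$$
where $A(\theta)\ge\cos^t\alpha$ and $\varphi(\theta)=\arctan(\theta\tan\alpha)$.

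The function $\varphi$ is odd, and $\varphi'\ge\frac12\sin2\alpha$ on $[-1,1]$. So $t\varphi(a)\ge\pi n$, and there are points $\theta_{-n}<\dots<\theta_n$ in $[-a,a]$ with $t\varphi(\theta_j)=j\pi$.

The divided-difference weights $1/\prod_{l\ne j}(\theta_j-\theta_l)$ alternate in sign. They annihilate all polynomials of degree at most $2n-1$, and hence all of degree at most $n$. Normalizing their positive and negative parts gives $n$-matched distributions, one on even indices and one on odd indices. The two means of $V$ differ by at least $\cos^t\alpha$.

Finally, $\cos^2\alpha\ge1-\frac12\sin^22\alpha\ge\exp(-\sin^22\alpha)$. Hence $\cos^t\alpha\ge\exp(-128\pi^2n^2/t)$, and Lemma 4 gives the result. ∎

**Lemma 5.** *Suppose $1\le s\le M\le n$, $2s\le k$ and $t\ge10^6nM/s$. Then there are $M$-matched $\mu,\mu'$ and a* BASE *with $\mathbb E_\mu V-\mathbb E_{\mu'}V\ge1/2$.*

*Proof.* Let $\Theta$ be a maximal subset of $[-a,a]^s$ whose points are at Euclidean distance at least $\delta=5s/\sqrt t$ from one another. The balls of radius $\delta$ around these points cover the cube, and the unit ball has volume at most $(2\pi e/s)^{s/2}$. Therefore
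$$|\Theta|\ge\Big(\frac{2a}{\delta\sqrt{2\pi e/s}}\Big)^s\ge\Big(\frac1{83}\sqrt{\frac{Mt}{ns}}\Big)^s>\Big(\frac{2eM}{s}\Big)^s\ge\binom{M+s}{s}.$$
The last quantity is the dimension of the space of polynomials of degree at most $M$ in $s$ variables. So some nonzero signed measure on $\Theta$ annihilates all of them. Its normalized positive and negative parts $\mu,\mu'$ are $M$-matched and have disjoint supports.

BASE computes $\hat\theta_x=\frac st\sum_{l\le t}b_l\mathbf 1\{x_l=x\}$. Each coordinate is unbiased and has variance at most $s/t$. By Markov's inequality, with probability at least $3/4$,
$$\|\hat\theta-\theta\|_2\le2s/\sqrt t<\delta/2.$$
For $\theta\in\Theta$, the point of $\Theta$ nearest to $\hat\theta$ is then $\theta$ itself. BASE pulls arm 2 exactly when the nearest point is in the support of $\mu$. Hence $V\ge3/4$ on the support of $\mu$, and $V\le1/4$ on the support of $\mu'$. ∎

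**Proof of Theorem 2(b).** Take $M=n$ and $s=\min(\lfloor k/2\rfloor,n)$. Then $nM/s\le n+3n^2/k$, so Lemma 5 applies. Lemma 4 gives $2\beta\ge1/2$. ∎

**Proof of Theorem 3.** Take $s=\lfloor k/2\rfloor$ and $M=\lfloor st/(10^6n)\rfloor$. For large $C$, we have $M\ge5s$ and $M\ge kT/(Cn)$.

If $M\ge n$, then $t\ge10^6n^2/\min(s,n)$. The construction for Theorem 2(b) then shows that no estimator has bias at most $1/5$.

Otherwise, Lemmas 4 and 5 give $\frac12\le\frac25+e^{-M}\sqrt{\mathrm{Var}_0(Z)}$. Since $M\ge5$, it follows that $\mathrm{Var}_0(Z)\ge e^{2M}/100\ge e^M$. ∎

### Proof of Theorem 4

Let $\mathbb F$ be a finite field with $|\mathbb F|-1\ge n(n+1)/(2\gamma)$, and label distinct reward values by the elements of $\mathbb F^2$. Arms 2 and 3 always pay 1 and 0, respectively. An environment is specified by a polynomial $\phi$ over $\mathbb F$ of degree at most $n$. Arm 1 returns $(x,\phi(x))$ for a uniform nonzero $x$.

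For $b\in\{0,1\}$, let $\mu_b$ be uniform over these polynomials subject to $\phi(0)=b$. Under either distribution, the values of $\phi$ at up to $n$ distinct nonzero points are independent and uniform. So the log has the same law under both, and every estimator has the same mean under both.

BASE pulls arm 1 exactly $n+1$ times. If the observed points are distinct and interpolation gives $\phi(0)=1$, it pulls arm 2. Otherwise it pulls arm 3. Then $V=0$ under $\mu_0$, while under $\mu_1$,
$$V\ge1-\binom{n+1}2\big/(|\mathbb F|-1)\ge1-\gamma.$$
The bias is therefore at least $(1-\gamma)/2$. ∎

### Proof of Theorem 5

Bernstein (1914) proved that there is a constant $c_0>0$ such that, for every $n\ge1$, every polynomial of degree at most $n$ differs from $|\theta|$ by at least $c_0/n$ somewhere on $[-1,1]$.

Give the two arms means $1/2$ and $(1+\theta)/2$. The best mean is $\frac12+\frac14(\theta+|\theta|)$, and the expected average reward of BASE is within $B/T$ of it. For any estimator, $\mathbb E_\theta[Z]$ is a polynomial in $\theta$ of degree at most $n$. Applying Bernstein's theorem to $4\mathbb E_\theta[Z]-2-\theta$ shows that the bias is at least $c_0/(4n)-B/T$. ∎
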